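# A Short Proof of the Atsushiba–Takahashi Theorem on the Mann Iteration for Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a semigroup act by nonexpansive mappings, with a common fixed point, on a closed convex subset of a Hilbert space. Atsushiba and Takahashi considered the Mann iteration built from means that are asymptotically left invariant in norm. Their theorem says that it converges weakly to a common fixed point if its coefficients $\alpha_n\in[0,1]$ stay bounded away from $1$. We give a short, self-contained proof, which follows a single affine function along the iteration. The proof needs only $\sum(1-\alpha_n)=\infty$, and this condition cannot be weakened.

*Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Key words and phrases.* Nonexpansive semigroup, Mann iteration, mean, common fixed point, weak convergence.

## 1. Introduction

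Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive, that is, $1$-Lipschitz. If $T$ has a fixed point, there are two classical ways to approximate one weakly. Mann's iteration [7],
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad \alpha_n\in[0,1],$$
does so when $\sum\alpha_n(1-\alpha_n)=\infty$; see Reich [9]. The Cesàro means of an orbit do so by Baillon's theorem [4], which Takahashi [11] extended to amenable semigroups.

Atsushiba and Takahashi [3] combined the two methods. For a nonexpansive semigroup $\{T(t):t\in S\}$ with a common fixed point, they considered
$$x_1\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n, \tag{1}$$
where $T_{\mu_n}x$ is the average of the orbit of $x$ under a mean $\mu_n$. Their main result [3, Theorem 3.4] says that $\{x_n\}$ converges weakly to a common fixed point if the means are asymptotically left invariant in norm and $0\le\alpha_n\le a<1$. Versions in Banach spaces are due to Atsushiba, Shioji and Takahashi [2] and, for commutative semigroups on compact convex sets, to Suzuki [10]. Hussain and Takahashi [6] treated semigroups of mappings that need not be continuous; see also [12].

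The proof in [3] first uses a variance identity for means, following ideas from [5], to show that the points $T_{\mu_n}x$ are approximately fixed, uniformly on bounded invariant sets. It then uses the norm identity for convex combinations to get $\|x_{n+1}-T_{\mu_n}x_n\|\to0$, and deduces $\|T(s)x_n-x_n\|\to0$. A demiclosedness argument finally shows that weak cluster points are fixed.

Our proof needs none of these four steps. Given a weak cluster point $p$ and $s\in S$, consider the affine function
$$h(u)=\|u-T(s)p\|^2-\|u-p\|^2 .$$
A telescoping sum gives $\limsup h(T_{\mu_n}x_n)\le0$. Since $h$ is affine, this inequality passes through (1) to $x_n$, and then to $p$, where it says that $T(s)p=p$. The argument works whenever $\sum(1-\alpha_n)=\infty$. It also applies the means only to functions on which the hypotheses define them, which repairs a small gap in [3] (Remark 3.4).

The ingredients are classical. Telescoping this function along an orbit is a standard step in proofs of Baillon's theorem and in the theory of attractive points [13]; see the proof of [1, Lemma 4.1]. The uniqueness of the cluster point is Opial's argument [8]. The closest method I know for (1) is that of [6, 12], which I describe from memory: it averages the nonexpansiveness inequality directly, and still passes from $T_{\mu_n}x_n$ to $x_n$ by a norm estimate. The contribution here is to telescope along the powers of one element *before* applying the mean, and to pass only a scalar inequality through (1). I claim no priority for the weaker condition on $\{\alpha_n\}$.

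## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $S$ is a semigroup. The family $\mathcal S=\{T(t):t\in S\}$ is a *nonexpansive semigroup* on $C$: each $T(t):C\to C$ is nonexpansive, and $T(st)=T(s)T(t)$. Its set of common fixed points is $F(\mathcal S)$. A *weak cluster point* of a sequence is the weak limit of a subsequence.

Let $B(S)$ be the space of bounded real functions on $S$ with the supremum norm, and put $(l_sf)(t)=f(st)$. We fix a subspace $D\subset B(S)$ with the following property.

**(A)** $D$ contains the constants and the functions $t\mapsto\langle T(t)x,z\rangle$ for $x\in C$, $z\in H$, and $l_sD\subset D$ for all $s\in S$.

A *mean* on $D$ is a linear functional $\mu$ with $\inf f\le\mu(f)\le\sup f$ for all $f\in D$. We write $(l_s^*\mu)(f)=\mu(l_sf)$. By (A), each orbit is weakly bounded, hence bounded. The Riesz theorem therefore defines $T_\mu x\in H$ by $\langle T_\mu x,z\rangle=\mu(\langle T(\cdot)x,z\rangle)$ for $z\in H$, as in [11]. Thus every continuous affine function $h:H\to\mathbb R$ satisfies
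$$h(T(\cdot)x)\in D\qquad\text{and}\qquad h(T_\mu x)=\mu\big(h(T(\cdot)x)\big). \tag{2}$$
In particular $h(T_\mu x)\le\sup_t h(T(t)x)$. By the separation theorem, $T_\mu x$ lies in every closed convex set that contains the orbit of $x$. So (1) defines a sequence in $C$.

For $p,q\in H$, put
$$h_{p,q}(u)=\|u-q\|^2-\|u-p\|^2=2\langle u,p-q\rangle+\|q\|^2-\|p\|^2 .$$
This function is affine and weakly continuous, and $h_{p,q}(p)=\|p-q\|^2=-h_{p,q}(q)$.

## 3. A weak convergence theorem for nonexpansive semigroups

Let $\{x_n\}$ be given by (1), and write $y_n=T_{\mu_n}x_n$. Besides (A), we use two conditions.

**(B)** The $\mu_n$ are means on $D$, and $\|\mu_n-l_s^*\mu_n\|_{D^*}\to0$ for each $s\in S$.

**(C)** $\alpha_n\in[0,1]$ and $\sum_{n}(1-\alpha_n)=\infty$.

The hypotheses of [3, Theorem 3.4] are $F(\mathcal S)\ne\emptyset$, (A), (B) and $0\le\alpha_n\le a<1$. The last of these implies (C).

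**Lemma 3.1.** *Assume* (A)–(C). *Suppose that $\{x_n\}$ lies in a bounded set $K\subset C$ with $T(t)K\subset K$ for all $t\in S$. Then every weak cluster point of $\{x_n\}$ belongs to $F(\mathcal S)$.*

**Proof.** Let $p$ be a weak cluster point; it lies in $C$, which is weakly closed. Fix $s\in S$, and put $q=T(s)p$ and $h=h_{p,q}$. Choose $M$ so that $|h(u)|\le M$ and $\|u-q\|^2\le M$ for $u\in K$. Since $\|T(s)u-q\|\le\|u-p\|$, we have
$$h(u)\le\|u-q\|^2-\|T(s)u-q\|^2\qquad(u\in C).$$
Let $f_n=h(T(\cdot)x_n)$. Take $u=T(s^kt)x_n$ and add over $k=1,\dots,m$. The right side telescopes, so
$$\sum_{k=1}^m f_n(s^kt)\le\|T(st)x_n-q\|^2\le M\qquad(t\in S).$$
Apply $\mu_n$. By (2), $f_n\in D$ and $\mu_n(f_n)=h(y_n)$. Since $\|f_n\|\le M$, we get
$$m\,h(y_n)\le M+M\sum_{k=1}^m\|\mu_n-l_{s^k}^*\mu_n\| .$$
By (B), $\limsup_n h(y_n)\le M/m$ for every $m$. Hence $\limsup_n h(y_n)\le0$.

Given $\varepsilon>0$, choose $N$ with $h(y_n)\le\varepsilon$ for $n\ge N$. Since $h$ is affine, (1) gives, for $n\ge N$,
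$$h(x_{n+1})-\varepsilon\le\alpha_n\big(h(x_n)-\varepsilon\big)\le\dots\le\alpha_n\cdots\alpha_N\big(h(x_N)-\varepsilon\big).$$
The product tends to $0$ by (C), because $\alpha_j\le e^{-(1-\alpha_j)}$. Therefore
$$\|p-T(s)p\|^2=h(p)\le\limsup_n h(x_n)\le\varepsilon .$$
As $\varepsilon$ is arbitrary, $T(s)p=p$. □

**Theorem 3.2.** *Assume* (A)–(C) *and $F(\mathcal S)\neq\emptyset$. Then the sequence* (1) *converges weakly to a point of $F(\mathcal S)$.*

**Proof.** Let $w\in F(\mathcal S)$. The closed ball about $w$ of radius $\|x_n-w\|$ contains $x_n$ and its orbit, hence $y_n$, hence $x_{n+1}$. Thus
$$\|x_{n+1}-w\|\le\|x_n-w\|\qquad(w\in F(\mathcal S)). \tag{3}$$
So $\{x_n\}$ is bounded, and Lemma 3.1 applies with $K=\{u\in C:\|u-w\|\le\|x_1-w\|\}$.

Let $p$ and $q$ be weak cluster points. Both lie in $F(\mathcal S)$, so $h_{p,q}(x_n)$ converges by (3). Its limit equals both $h_{p,q}(p)=\|p-q\|^2$ and $h_{p,q}(q)=-\|p-q\|^2$. Hence $p=q$. A bounded sequence in $H$ with only one weak cluster point converges weakly to it. □

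This completes the proof of the main theorem of [3]. Nothing below is needed for it.

**Corollary 3.3.** *Let $T:C\to C$ be nonexpansive with a fixed point, and assume* (C). *For any $x_1\in C$, the sequence*
$$x_{n+1}=\alpha_nx_n+\frac{1-\alpha_n}{n}\sum_{i=0}^{n-1}T^ix_n$$
*converges weakly to a fixed point of $T$.*

**Proof.** Take the additive semigroup $S=\{0,1,2,\dots\}$, with $T(i)=T^i$, $D=B(S)$ and $\mu_n(f)=\frac1n\sum_{i<n}f(i)$. Then $\|\mu_n-l_k^*\mu_n\|\le2k/n$, so Theorem 3.2 applies. □

**Remark 3.4.** The proof of [3, Lemma 3.1] applies $\mu_n$ to the functions $t\mapsto\|T(t)x-u\|^2$. This is legitimate for the spaces $D$ in the corollaries of [3], but (A) does not guarantee it. For example, let $C=[-1,1]\subset\mathbb R$, $S=\{0,1,2,\dots\}$ and $T(t)x=2^{-t}x$. Let $D$ be the span of $1$ and $2^{-t}$, and let $\mu_n(f)=f(n)$. Then (A) and (B) hold, but $|T(t)1|^2=4^{-t}$ is not in $D$. In Lemma 3.1 above, such squared distances are telescoped away before the mean is applied.

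**Remark 3.5.** Theorem 3.2 fails for every sequence in $[0,1]$ with $\sum(1-\alpha_n)<\infty$. Indeed, choose $N$ with $\prod_{n\ge N}\alpha_n>0$. Let $S=\{0,1\}$ under multiplication, $C=H=\mathbb R$, $T(t)x=tx$ and $D=B(S)$. Put $\mu_n(f)=f(1)$ for $n<N$ and $\mu_n(f)=f(0)$ for $n\ge N$. Then (A) and (B) hold and $F(\mathcal S)=\{0\}$, but $x_1=1$ gives $x_n\to\prod_{j\ge N}\alpha_j\ne0$.

## 4. Strong convergence theorems

Theorems 4.1 and 4.3 of [3] also follow quickly, again under (C).

**Theorem 4.1.** *Assume* (A)–(C), *and suppose that a compact set $K_0\subset C$ contains $T(t)C$ for every $t\in S$. Then $F(\mathcal S)\ne\emptyset$, and the sequence* (1) *converges strongly to a point of $F(\mathcal S)$.*

**Proof.** The closed convex hull $K$ of $K_0\cup\{x_1\}$ is compact, by Mazur's theorem. It lies in $C$, is invariant under each $T(t)$, and contains every $x_n$ by induction. So $\{x_n\}$ has a cluster point, which lies in $F(\mathcal S)$ by Lemma 3.1. Theorem 3.2 now gives weak convergence, and the compactness of $K$ makes the convergence strong. □

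Fixed point sets of nonexpansive self-mappings of $C$ are closed and convex. Hence, when $F(\mathcal S)\neq\emptyset$, the metric projection $P$ onto $F(\mathcal S)$ is defined. The next result is a standard consequence of (3) and weak convergence (compare [14, Lemma 3.2]); we include its proof.

**Theorem 4.2.** *Under the hypotheses of Theorem* 3.2, *$\{Px_n\}$ converges strongly to the weak limit $z$ of $\{x_n\}$.*

**Proof.** Let $r=\lim_n\|x_n-z\|$. For $w\in F(\mathcal S)$ we have $h_{z,w}(x_k)\to\|z-w\|^2$. By (3), the sequence $\|x_k-w\|^2$ therefore decreases to $r^2+\|z-w\|^2$. Fixing $n$ and taking $w=Px_n$, we obtain
$$r^2+\|z-Px_n\|^2\le\|x_n-Px_n\|^2\le\|x_n-z\|^2 .$$
The right side tends to $r^2$, so $Px_n\to z$. □
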